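\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\spn}{span}

\allowdisplaybreaks
\begin{document}

\title{Heavy Traffic Optimal Power-of-$d$ Resource Allocation Algorithms for Large Cloud Computing Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power-of-two-choices routing with MaxWeight scheduling is known to be heavy traffic optimal for a fixed number of identical cloud servers with a single bottleneck. We determine the optimum when the cluster may be arbitrarily large. In our model, jobs arrive according to Poisson processes, have known bounded sizes, can be preempted, and must join one of $d\ge2$ uniformly sampled servers. The $M$ servers form finitely many classes with general packing constraints, and the load is a fraction $1-\epsilon$ of what such policies can support. Under complete resource pooling, the minimum mean workload per server is asymptotic, uniformly in $M$, to the classical term of order $1/(M\epsilon)$ plus $\kappa\log(1/\epsilon)$, where $\kappa$ is the value of an explicit convex program. A MaxWeight rule with saturating weights comes arbitrarily close to this minimum. When $M\gg\epsilon^{-1}\log(1/\epsilon)$, a program of the same form gives the exact asymptotics of the minimum mean delay, with no pooling assumption. In this regime, ordinary MaxWeight can miss the optimum by an arbitrarily large factor, even with identical servers.
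\end{abstract}

\section{Introduction}\label{sec:intro}

A cloud computing cluster receives requests for virtual machines, which we call jobs. Each job occupies given amounts of processing power, memory and storage, so a server can run only certain combinations of jobs at once. These combinations are called configurations. The operator has to route each job to a server and to choose a configuration at each server. In a large cluster, a standard way to keep routing cheap is to consider only a few randomly sampled servers for each job.

Maguluri, Srikant and Ying introduced a stochastic model of this problem in \cite{msy12}. In \cite{msy14}, they showed that power-of-two-choices routing with MaxWeight scheduling minimizes the mean workload as the load $1-\epsilon$ tends to one. Their result assumes that the servers are identical, that the arrival rates do not approach a corner of the capacity region, and that the number of servers $M$ is fixed. The last assumption matters because sampling is meant for large $M$. The workload per server predicted by this theory is of order $1/(M\epsilon)$, which vanishes as the cluster grows at a fixed load.

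Large systems are much better understood when there is one job type and no packing. In the mean field limit, two choices give a delay of order $\log(1/\epsilon)$ \cite{vdk,mitz}. Hellemans and Van Houdt \cite{hvh} found the constant for workload based routing with exponential sizes. Berenbrink et al.\ \cite{leaky} proved an $O(\log(M/\epsilon))$ bound on the longest queue in a slotted model with unit jobs. Kalimulina \cite{kal} studies a critical joint limit in size and load, and \cite{hlm} treats a fixed number of servers with unequal speeds. With packing constraints, large systems have been studied in infinite server and loss models \cite{sz,xdls}, where jobs do not wait. The heavy traffic results for a generalized switch in \cite{stolyar,seb} concern a system of fixed size.

In this paper, we find the optimal performance of a large cluster with packing constraints. Sampling forces each server to hold a reserve of work, because it may go unsampled for a long time. Packing makes this reserve a vector: a server with a large backlog still wastes capacity if it lacks a job type needed to complete a good configuration. We characterize the sufficient reserves as $\log(1/\epsilon)$ times an explicit convex set. MaxWeight keeps the queues proportional to the normal of the capacity region, and this can be a very expensive direction in which to reach that set.

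Our proofs have the three steps of the drift method of Eryilmaz and Srikant \cite{es}, each carried out uniformly in the cluster size.
\begin{enumerate}
\item[(1)] \emph{Lower bound:} An exponential test function at a single server shows which reserves are necessary. The cost of the reserves adds to the pooled lower bound.
\item[(2)] \emph{State-space collapse:} We show that the queues concentrate along a reserve direction of our choice. The exponent of the lower tail determines the leading constant, so it has to be sharp.
\item[(3)] \emph{Upper bound:} The collapse implies that almost no capacity is lost once the workload exceeds the cost of the reserves.
\end{enumerate}

Section \ref{sec:model} gives the model. It has Poisson arrivals, known bounded job sizes, preemption, and servers that need not be identical. In Section \ref{sec:crp}, we assume complete resource pooling and find the optimal workload to first order, uniformly in $M$ (Proposition \ref{prop:main}). In particular, the pooled bound is attainable if and only if $M\epsilon\log(1/\epsilon)\to0$. In Section \ref{sec:corner}, we drop the pooling assumption and find the optimal mean delay when $M\gg\epsilon^{-1}\log(1/\epsilon)$ (Proposition \ref{prop:corner}). In Section \ref{sec:mw}, we show that MaxWeight can lose an arbitrarily large factor in this regime (Proposition \ref{prop:mw}).

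Some of our tools come from earlier work. Logarithmic safety stocks appear in the control of networks of fixed size \cite{bw,meyn}, where they do not affect the leading order of the cost. Our saturating weights are the derivatives of the exponential perturbation in Meyn's generalized MaxWeight policies \cite{meyn}. Exponential potentials for two-choice processes were developed in \cite{ptw,leaky}, and our passage from drift to exponential moments follows Hajek \cite{hajek}.

\subsection*{Note on Notation}
We write $L=\log(1/\epsilon)$, $|\cdot|$ for the Euclidean norm, and $\avg$ for the average over all $M$ servers. Bold letters denote collections of vectors in $\mathbb{R}^J$, one for each server class. A class quantity with a server index $m$ refers to the class of that server. The positive constants $C$ and $\gamma$ may change from line to line. They never depend on $M$, $\epsilon$, time or the state.

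\section{System Model}\label{sec:model}

Time is slotted, and there are $J$ job types and $K$ server classes. Class $k$ contains $\beta_kM$ servers, where the fractions $\beta_k>0$ are fixed. A class $k$ server can run $s_j$ jobs of each type $j$ simultaneously if and only if $s\in\mathcal S_k$. The set $\mathcal S_k\subset\mathbb{Z}_+^J$ is finite, is closed under decreasing coordinates, and contains the unit vectors. Let $s_{max}$ be the largest entry of any configuration.

A job of size $n\in\{1,\dots,D_{max}\}$ needs $n$ slots of service and may be preempted. Sizes are known on arrival. The number of type $j$, size $n$ arrivals in a slot is Poisson with mean $(1-\epsilon)M\alpha_{jn}$, independently across types, sizes and slots. We assume $\nu_j=\sum_nn\alpha_{jn}>0$ for all $j$. Each job draws $d\ge2$ servers uniformly with replacement, called its \emph{samples}, and must join one of them permanently. Thus jobs are routed individually, whereas in \cite{msy14} all arrivals of one type in a slot go to the same server.

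Let $q^m_j(t)$ be the total remaining size of the type $j$ jobs at server $m$. Then
\[
q^m(t+1)=q^m(t)-s^m(t)+a^m(t),
\]
where $s^m(t)$ counts the jobs actually served and $a^m(t)$ is the work routed to $m$. Service is decided before the arrivals of the slot are seen. A \emph{policy} is any nonanticipating rule for routing and service. It may randomize and may use the entire history of the cluster. We compare policies in a stationary regime with finite mean queue lengths.

Let $k_1,\dots,k_d$ be independent with distribution $\beta$. For $\mathbf u=(u^k)_k\in\mathbb{R}^{JK}$, define
\[
\Omega(\mathbf u)=\sum_k\beta_k\max_{s\in\mathcal S_k}\ip{u^k}{s}-\sum_j\nu_j\,\E\min_{i\le d}u_j^{k_i}.
\]
If $\mathbf u$ is read as a list of prices for work, $\Omega$ is the largest value that can be served minus the smallest value that must be admitted. We assume throughout that
\begin{equation}\label{eq:critical}
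\Omega\ge0\qquad\text{and}\qquad\mathcal K=\{\mathbf u:\Omega(\mathbf u)=0\}\ne\{0\}.
\end{equation}
This is the dual form of the statement that $\nu$ lies on the boundary of the capacity region of our policies. For identical servers, that region is the convex hull of $\mathcal S_1$. For non-identical servers, it can be smaller than the region for unrestricted routing, as in \cite{hlm}.

The function $\Omega$ is sublinear, and $\Omega(\mathbf u)>\Omega(\mathbf u^+)$ if $\mathbf u$ has a negative entry. So $\mathcal K$ is a convex cone of nonnegative vectors. Fix $\mathbf c$ in its relative interior. We say that \emph{complete resource pooling} (CRP) holds if $\mathcal K$ is a single ray and all entries of $\mathbf c$ are positive. For identical servers, this means that $\nu$ is in the relative interior of a facet with a positive normal.

Let $\mathcal F_k$ be the set of maximizers of $\ip{c^k}{s}$ over $\mathcal S_k$. A sample $m$ of a type $j$ job is \emph{cheapest} if it minimizes $c_j^m$ among the samples of that job. The \emph{workload} per server is $W=\avg\ip{c^m}{q^m}$. Define
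\[
b=\sum_k\beta_k\max_{s\in\mathcal S_k}\ip{c^k}{s},\qquad
\zeta=\sum_{j,n}n^2\alpha_{jn}\,\E\Big[\big(\min_{i\le d}c_j^{k_i}\big)^2\Big].
\]

We now define the reserves. Let $\overline\beta_{jk}$ be the fraction of servers whose price for type $j$ is at least $c_j^k$, and let $\underline\beta_{jk}$ be the fraction whose price is strictly larger. Put $\overline d_{jk}=d\,\overline\beta_{jk}^{\,d-1}$ and $\underline d_{jk}=d\,\underline\beta_{jk}^{\,d-1}$. For identical servers, these equal $d$ and $0$. For $y\in\mathbb{R}_+^J$, let
\[
\psi_k(y)=\sum_{j,n}\overline d_{jk}\,\alpha_{jn}\big(1-e^{-ny_j}\big),\qquad g_k(y)=\min_{s\in\mathcal F_k}\ip ys .
\]
The function $\psi_k$ describes the most work that a server can receive without waste. The function $g_k$ describes the least that it can serve without waste. The \emph{reserve region} of class $k$ is the convex set
\[
\mathcal R_k=\big\{r\in\mathbb{R}_{++}^J:\ \ip yr>1\text{ for every nonzero }y\ge0\text{ with }\psi_k(y)\le g_k(y)\big\}.
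\]
For positive cost vectors $\mathbf w=(w^k)_k$, the cost of the best reserves is
\begin{equation}\label{eq:kappa}
\kappa(\mathbf w)=\sum_k\beta_k\inf_{r\in\mathcal R_k}\ip{w^k}{r}.
\end{equation}
For example, with one type of unit size jobs and servers that run one job at a time, $\mathcal R_1=(1/y_d,\infty)$, where $y_d>0$ solves $d(1-e^{-y})=y$.

We will also use the derivative of $\Omega$ at $\mathbf c$,
\[
\Omega'(\mathbf u)=\sum_k\beta_k\max_{s\in\mathcal F_k}\ip{u^k}{s}-\sum_j\nu_j\,\E\min_{i\text{ cheapest}}u_j^{k_i}.
\]

\begin{lem}\label{lem:geom}
The function $\Omega'$ vanishes on $\spn\mathcal K$, and $\Omega'(\mathbf u)\ge\gamma\operatorname{dist}(\mathbf u,\spn\mathcal K)$. For each $k$ and $u\in\mathbb{R}^J$,
\begin{equation}\label{eq:margin}
\max_{s\in\mathcal F_k}\ip us\ \ge\ \sum_j\nu_j\big(\underline d_{jk}u_j^+-\overline d_{jk}u_j^-\big)+\gamma|u|.
\end{equation}
Moreover, $0<\kappa(\mathbf w)<\infty$ for every positive $\mathbf w$.
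\end{lem}

\begin{IEEEproof}
For small $\eta>0$, we have $\Omega(\mathbf c+\eta\mathbf u)=\eta\,\Omega'(\mathbf u)$. So $\Omega'\ge0$. Since $\mathbf c$ is in the relative interior of $\mathcal K$, the zero set of $\Omega'$ is $\spn\mathcal K$. Being sublinear, $\Omega'$ is invariant under translations by this subspace. Compactness of the unit sphere in the orthogonal complement gives the first claim.

Next apply $\Omega'\ge0$ to the vector that equals $u$ on class $k$ and zero elsewhere. The minimum in $\Omega'$ is then $u_j$ or $0$. If $u_j>0$, it is $u_j$ when $k$ is the only cheapest class sampled. This has probability $(\underline\beta_{jk}+\beta_k)^d-\underline\beta_{jk}^{\,d}>\beta_k\underline d_{jk}$. If $u_j<0$, it is $u_j$ when $k$ is one of the cheapest classes sampled. This has probability $\overline\beta_{jk}^{\,d}-(\overline\beta_{jk}-\beta_k)^d<\beta_k\overline d_{jk}$. Both inequalities are strict because $d\ge2$, and \eqref{eq:margin} follows.

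With $u=-y$, \eqref{eq:margin} gives $\psi_k(y)-g_k(y)\ge\gamma|y|-C|y|^2$. So $\mathcal R_k$ contains every vector whose entries are large enough. Finally, choose $k$ with $c^k\ne0$. Since $\psi_k$ is bounded, $\psi_k\le g_k$ at a large multiple of $c^k$. Hence this $\mathcal R_k$ is bounded away from zero.
\end{IEEEproof}

\section{Power-of-$d$ Routing and Saturated MaxWeight Scheduling}\label{sec:crp}

In this section, we study Algorithm \ref{alg:sat}. Its parameters are reserve vectors $r^k\in\mathcal R_k$ and a number $B$. Each decision uses only the queues of the servers involved.

\begin{algorithm}
\caption{Power-of-$d$ Routing and Saturated MaxWeight Scheduling}\label{alg:sat}
At the start of each slot, queue $j$ of server $m$ is given the weight $c^m_j\big(1-e^{-q_j^m/(Br_j^m)}\big)$.
\begin{enumerate}
\item \emph{Routing:} Among its cheapest samples, a type $j$ job joins the one whose queue $j$ has the least weight. Ties go to the earliest sample.
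\item \emph{Scheduling:} Server $m$ chooses $\overline s^m\in\mathcal F_m$ of maximum total weight. It serves its $\overline s^m_j$ oldest jobs of type $j$, or all of them if there are fewer.
\end{enumerate}
\end{algorithm}

For identical servers, the routing rule simply chooses the shortest sampled queue of the job's type. Note that scheduled service of type $j$ can go unused only if $q^m_j\le q_0$, where $q_0=s_{max}D_{max}$.

\begin{prop}\label{prop:main}
Consider the system of Section \ref{sec:model} and assume CRP. Let $W^*(M,\epsilon)$ be the infimum of $\E[W]$ over all policies. Then, as $\epsilon\downarrow0$,
\begin{equation}\label{eq:law}
W^*(M,\epsilon)=(1+o(1))\left(\frac{\zeta}{2bM\epsilon}+\kappa(\mathbf c)\log\frac1\epsilon\right)\qquad\text{uniformly in }M.
\end{equation}
For every $\delta>0$, there are $\mathbf r$, $B$ and $\epsilon_0>0$ with the following property. For all $M$ and all $\epsilon<\epsilon_0$, Algorithm \ref{alg:sat} is stable and its steady state satisfies $\E[W]\le(1+\delta)W^*(M,\epsilon)$.
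\end{prop}

The next three subsections prove this proposition.

\subsection{Lower Bound}\label{sub:lb}

We do not use CRP until the last step of this subsection. Under any policy,
\begin{equation}\label{eq:work}
W(t+1)=W(t)+\mathcal A(t)-b+I(t).
\end{equation}
Here $M\mathcal A(t)$ is the arriving work, with each job valued at the price of its cheapest sample. The waste $I(t)\ge0$ comes from service outside the sets $\mathcal F_k$ and from routing to samples that are not cheapest. The variable $\mathcal A(t)$ is independent of the past. It has mean $(1-\epsilon)b$, because $\Omega(\mathbf c)=0$, and variance $(1-\epsilon)\zeta/M$. So $\E[I]=\epsilon b$ in steady state.

Let $\overline q^k$ be the average of $q^m$ over class $k$.

\begin{lem}\label{lem:lb}
Let $y\ge0$ satisfy $g_k(y)>\psi_k(y)$. Then $\E[e^{-\ip y{\overline q^k}}]\le C_y\epsilon$, where $C_y$ does not depend on $M$, $\epsilon$ or the policy.
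\end{lem}

\begin{IEEEproof}
Let $E_m$ be the event that, in slot $t$, either $s^m\notin\mathcal F_m$ or server $m$ receives a job for which it is not cheapest. Since $I\ge\gamma\avg\mathbf 1_{E_m}$, we have $\avg\Prob(E_m)\le C\epsilon$.

Fix $m$ in class $k$. Let $\widehat a$ be the work of all jobs in slot $t$ for which $m$ is a cheapest sample. It is compound Poisson, with rates at most $\overline d_{jk}\alpha_{jn}$, and is independent of $q^m(t)$. Thus $\E[e^{-\ip y{\widehat a}}]\ge e^{-\psi_k(y)}$. Outside $E_m$, we have $a^m\le\widehat a$ and $\ip y{s^m}\ge g_k(y)$. Hence
\[
e^{-\ip y{q^m(t+1)}}\ge e^{g_k(y)}\Big(e^{-\ip y{q^m(t)+\widehat a}}-\mathbf 1_{E_m}\Big).
\]
Taking expectations in steady state gives
\[
\big(e^{g_k(y)-\psi_k(y)}-1\big)\,\E\big[e^{-\ip y{q^m}}\big]\le e^{g_k(y)}\Prob(E_m).
\]
Now average over the class and apply Jensen's inequality.
\end{IEEEproof}

Fix a positive $\mathbf w$ and $\delta>0$, and let $\kappa_k=\inf_{r\in\mathcal R_k}\ip{w^k}r$. Suppose that $r\ge0$ and $\ip{w^k}r\le\kappa_k-\delta$. Then $r+\eta(1,\dots,1)\notin\mathcal R_k$ for small $\eta>0$. So some nonzero $y\ge0$ has $\psi_k(y)\le g_k(y)$ and $\ip yr<1$. Since $\psi_k$ is strictly concave along rays, we can scale $y$ up slightly to make both inequalities strict.

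The set of such $r$ is compact. It is therefore covered by finitely many sets $\{r:\ip yr\le1-\eta\}$, each with $g_k(y)>\psi_k(y)$, for a common $\eta>0$. By Lemma \ref{lem:lb} and Markov's inequality, $\overline q^k/L$ lies in any one of these sets with probability at most $C\epsilon^\eta$. Consequently,
\begin{equation}\label{eq:reserve}
\Prob\big(\avg\ip{w^m}{q^m}<(\kappa(\mathbf w)-\delta)L\big)\le C\epsilon^\eta ,
\end{equation}
uniformly over $M$ and over policies.

Now assume CRP and take $\mathbf w=\mathbf c$. For small $\delta$, put $W_0=(\kappa(\mathbf c)-2\delta)L$ and $V(W)=((W-W_0)^+)^2$. The function $V$ is convex and nondecreasing, $I\ge0$, and $\mathcal A-b\ge-b$. So \eqref{eq:work} gives
\[
V(W(t+1))-V(W(t))\ge2(\mathcal A-b)(W(t)-W_0)^++(\mathcal A-b)^2\,\mathbf 1\{W(t)\ge W_0+b\}.
\]
The left side is integrable because $\E[W]<\infty$. It is a difference of identically distributed variables, so it has mean zero. Using \eqref{eq:reserve}, we get
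\[
2\epsilon b\,\E[(W-W_0)^+]\ge(1-o(1))\,\zeta/M .
\]
Also, $\E[W]\ge W_0\Prob(W\ge W_0)+\E[(W-W_0)^+]$. Since $\delta$ is arbitrary, the lower bound in \eqref{eq:law} follows.

\subsection{State Space Collapse}\label{sub:ssc}

We first prove two estimates for a single slot. They do not need CRP, and we state them so that they also apply in Section \ref{sec:corner}. Fix $r^k\in\mathcal R_k$ and positive vectors $p^k$. Let $H\ge2$ and $B\ge2$ be parameters, and assume $\epsilon\le1/B$. Constants do not depend on $B$ until we fix it.

Consider one server, drop the class index, and put $P=\ip pr$. With $\omega(a)=a+e^{-a}-1\ge0$, define for $x\in\mathbb{R}^J$
\begin{align*}
f(x)&=B\sum_jp_jr_j\,\omega\Big(\frac{x_j}{Br_j}\Big),&
\ell(x)&=-B\log\sum_j\frac{p_jr_j}{P}\,e^{-x_j/(Br_j)} .
\end{align*}
The function $\ell$ is a smoothed minimum of the ratios $x_j/r_j$. Write $u=\nabla f$ and $y=\nabla\ell$. Then
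\[
u_j=p_j\big(1-e^{-x_j/(Br_j)}\big),\qquad u=p-Pe^{-\ell/B}y,\qquad y\ge0,\qquad\ip yr=1 .
\]
Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(a)=-\min\{H,e^{-a/B}\}$. Define
\[
N(x)=\frac1H\Big(\frac{\ip px}{P}+\chi(\ell(x))\Big).
\]
Its gradient is
\[
v=\frac p{HP}-\tau y,\qquad\text{where }\tau=\min\{1,e^{-\ell/B}/H\}.
\]
In particular, $v=u/(HP)$ when $\tau<1$. The gradient $v$ is bounded by $C$ and is $(C/B)$-Lipschitz, with $C$ independent of $H$. Since $N(0)=0$, we have $N(x)\le C|x|$.

Jensen's inequality gives $\ip px/P\ge\ell$. We also have $\ell\le x_j/r_j+CB$ for each $j$, and $\chi(a)\ge\max\{-a,\,-B,\,-Ha-HB\log H\}$. So, with constants that depend on $H$,
\begin{equation}\label{eq:Nlow}
N\ge0,\qquad N\ge-\Big(1-\frac1H\Big)\frac{x_j}{r_j}-CB,\qquad\ip px\le C(N+B).
\end{equation}
These inequalities imply
\begin{equation}\label{eq:Ndom}
|x|\le C(N+B),\qquad 1+|u|+|x|/B\le Ce^{2N/B}.
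\end{equation}

Now let each server have a vector $x^m$, and write $u^m$, $f^m$ and $N^m$ for the values at $x^m$. A \emph{greedy step} routes each type $j$ job to its cheapest sample with the least $u_j^m$, breaking ties by the order of sampling. It chooses $\overline s^m$ to maximize $\ip{u^m}s$ over $\mathcal F_m$. It then adds
\[
\xi^m=a^m-\overline s^m+z^m
\]
to $x^m$. Here $z^m$ is any vector fixed before the arrivals such that $0\le z_j^m\le C$, and $z_j^m\le C/B$ unless $x_j^m\le q_0$. Since $u_j\le p_j\min\{1,x_j/(Br_j)\}$, this ensures $\ip{u^m}{z^m}\le C/B$.

We write $\Delta$ for the change in one step. Expectations of such changes are conditional on the current state. Let $\phi_j^m/M$ be the probability that a type $j$ job is routed to $m$, so that $\phi_j^m\le d$. By Poisson splitting, the numbers of jobs of each type and size sent to each server are independent Poisson variables with means $(1-\epsilon)\phi_j^m\alpha_{jn}$. So the $\xi^m$ are independent, and each exponential moment of $|\xi^m|$ is bounded. Define
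\[
U=\avg|u^m|,\qquad\mathcal D=\avg\Big(\ip{u^m}{\overline s^m}-\sum_j\nu_j\phi_j^mu_j^m\Big).
\]

\begin{lem}\label{lem:bulk}
In a greedy step, there is $\widetilde{\mathbf u}\in\spn\mathcal K$ such that $\mathcal D\ge\gamma\avg|u^m-\widetilde u^m|$. Moreover,
\[
\E[\avg\Delta f^m]\le-\mathcal D+C(1+U)/B,\qquad|\Delta f^m|\le C(1+|u^m|)\,|\xi^m| .
\]
\end{lem}

\begin{IEEEproof}
Let $\overline{\mathbf u}$ list the class averages of the $u^m$. By convexity, the first term of $\mathcal D$ is at least the first term of $\Omega'(\overline{\mathbf u})$.

The quantity $\avg\phi_j^mu_j^m$ is the expected minimum of $u_j$ over the cheapest samples. Given the classes of the samples, it is at most the minimum of the corresponding class averages. With probability $\beta_k^d$, all samples lie in class $k$. In that case, with $m$ and $m'$ the first two samples, it is at most
\[
\E\min\{u_j^m,u_j^{m'}\}=\overline u_j^k-\tfrac12\E|u_j^m-u_j^{m'}|\le\overline u_j^k-\tfrac12\E|u_j^m-\overline u_j^k| .
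\]
Thus $\mathcal D\ge\Omega'(\overline{\mathbf u})+\gamma\avg|u^m-\overline u^m|$, and Lemma \ref{lem:geom} gives the first claim.

For the other two claims, note that at each server
\[
\Delta f=\ip u\xi+B\sum_j(p_j-u_j)r_j\,\omega\Big(\frac{\xi_j}{Br_j}\Big).
\]
Since $\xi_j\ge-s_{max}$, the last term is at most $C(1+|u|)\min\{|\xi|,|\xi|^2/B\}$. Also, $\avg\E\ip{u^m}{\xi^m}\le-\mathcal D+C\epsilon U+C/B$.
\end{IEEEproof}

The next lemma gives the sharp exponent. Its proof is where we use $r^k\in\mathcal R_k$.

\begin{lem}\label{lem:one}
For every sufficiently large $H$, there are $\gamma_1,C_1>0$ such that, for all sufficiently large $B$, a greedy step satisfies
\[
\E\big[e^{\Delta N^m}\big]\le e^{-\gamma_1+C_1U}\qquad\text{whenever }N^m\ge C_1B .
\]
\end{lem}

\begin{IEEEproof}
Fix $m$ and drop the server and class indices. In this proof, $C$ and $\gamma$ do not depend on $H$. We first show that
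\begin{equation}\label{eq:rank}
\phi_j\ge\overline d_j-\frac{d^2U}{|u_j|}\quad\text{if }u_j<0,\qquad
\phi_j\le\underline d_j+\frac{d^2U}{u_j}\quad\text{if }u_j>0 .
\end{equation}
If $u_j<0$, at most a fraction $U/|u_j|$ of the servers $m'$ have $u_j^{m'}\le u_j$. A job joins $m$ if one sample is $m$ and every other sample $m'$ has $c_j^{m'}\ge c_j$ and $u_j^{m'}>u_j$. So $\phi_j\ge d((\overline\beta_j-U/|u_j|)^+)^{d-1}$. If $u_j>0$, a job joins $m$ only if some sample is $m$ and every other sample $m'$ has $c_j^{m'}>c_j$ or $u_j^{m'}\ge u_j$. So $\phi_j\le d\min\{1,\underline\beta_j+U/u_j\}^{d-1}$. This proves \eqref{eq:rank}.

We have $\Delta N=\ip v\xi+O(|\xi|^2/B)$, and both $|\Delta N|$ and $|\ip v\xi|$ are at most $C|\xi|$. Since $\epsilon\le1/B$, it follows that $\log\E[e^{\Delta N}]\le\Lambda+C/B$, where
\[
\Lambda=\sum_{j,n}\phi_j\alpha_{jn}\big(e^{nv_j}-1\big)-\ip v{\overline s}+\ip vz .
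\]

\emph{Case 1: $\tau\ge H^{-2/3}$.} The configuration $\overline s$ maximizes $\ip{p-Pe^{-\ell/B}y}{s}$ over $\mathcal F$, and $\tau e^{\ell/B}\le1/H$. So $\tau\ip y{\overline s}\le\tau g(y)+C/H$. Therefore
\[
\Lambda\le\tau g(y)-\sum_{j,n}\phi_j\alpha_{jn}\big(1-e^{-n\tau y_j}\big)+C/H .
\]
If $\tau y_j\ge2p_j/(HP)$, then $u_j\le-p_j$, and \eqref{eq:rank} gives $\phi_j\ge\overline d_j-CU$. In the remaining coordinates, replacing $\phi_j$ by $\overline d_j$ changes the sum by $O(1/H)$. By concavity, $\psi(\tau y)\ge\tau\psi(y)$. Since $r\in\mathcal R$, we have $\psi-g\ge\gamma$ on the compact set $\{y\ge0:\ip yr=1\}$. Thus
\[
\Lambda\le\tau g(y)-\psi(\tau y)+CU+C/H\le-\gamma H^{-2/3}+CU+C/H .
\]

\emph{Case 2: $\tau<H^{-2/3}$.} Now $v=u/(HP)$ and $|v|\le CH^{-2/3}$. Expanding the exponentials, and then using \eqref{eq:rank} and \eqref{eq:margin}, we get
\begin{align*}
\Lambda&\le\frac1{HP}\Big(\sum_j\nu_j\phi_ju_j-\max_{s\in\mathcal F}\ip us\Big)+CH^{-4/3}+C/B\\
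&\le-\gamma|u|/H+CU+CH^{-4/3}+C/B .
\end{align*}
If $C_1$ is large, then $N\ge C_1B$ forces $|x_j|\ge Br_j$ for some $j$. This gives $|u|\ge\min_jp_j/2$.

In both cases, the negative term dominates the error terms in $H$ once $H$ is large. Taking $B$ large then absorbs the terms $C/B$.
\end{IEEEproof}

We return to Algorithm \ref{alg:sat}, assume CRP, and take $p^k=c^k$. For $\mu\ge0$, put $x^m=q^m-\mu r^m$. Then
\[
u_j^m=c_j^m-e^{\mu/B}c_j^m\,e^{-q_j^m/(Br_j^m)} .
\]
The price $c_j^m$ is the same at all cheapest samples of a job, and $\ip{c^m}s$ is constant on $\mathcal F_m$. So Algorithm \ref{alg:sat} makes a greedy step \emph{for every $\mu\ge0$ simultaneously}, with $z^m$ the unused service. This lets us optimize over $\mu$ in the Lyapunov function. For a constant $A\ge1$, define
\[
\rho=\log\avg e^{N^m},\qquad Z=\min_{\mu\ge0}\big(\rho+A\avg f^m\big)\ \ge0 .
\]
The minimum is attained, because $f^m\to\infty$ as $\mu\to\infty$. From now on in this section, all quantities are evaluated at a minimizer. The first term of $Z$ controls outlying servers when $U$ is small. The second term decreases when $U$ is not small.

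\begin{prop}\label{prop:ssc}
Assume CRP. Choose $H$, then $A$, then $B$ sufficiently large. There are $\theta\in(0,1)$ and $C$ such that Algorithm \ref{alg:sat}, started empty, satisfies
\[
\E[\Psi(Z(t))]\le C,\qquad\text{where }\Psi(Z)=\min\big\{e^{Z},\,M^{2(1-\theta)}e^{\theta Z}\big\},
\]
for all $t$, all $M$ and all $\epsilon\le1/B$.
\end{prop}

\begin{IEEEproof}
Until $A$ and $B$ are chosen, constants depend on neither. Since $\ip vr=1/H-\tau$, the derivative of $\rho$ in $\mu$ lies in $[-1,1]$. The derivative of $\avg f^m$ is $-\avg\ip{u^m}{r^m}$. So at a minimizer,
\begin{equation}\label{eq:foc}
|\avg\ip{u^m}{r^m}|\le1/A .
\end{equation}
This also holds if the minimizer is $\mu=0$, because then $u^m\ge0$.

Equation \eqref{eq:foc} has three consequences. First, $U\le C$, because $u^m\le c^m$. Second, the vector $\widetilde{\mathbf u}$ of Lemma \ref{lem:bulk} is a multiple of $\mathbf c$, and $|\avg\ip{\widetilde u^m}{r^m}|\le C\mathcal D+1/A$. Hence
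\begin{equation}\label{eq:UD}
U\le C(\mathcal D+1/A).
\end{equation}
Third, the identity
\begin{equation}\label{eq:fid}
f^m=\ip{c^m}{x^m}-B\ip{u^m}{r^m},
\end{equation}
together with \eqref{eq:Ndom} and $\avg N^m\le\rho$, gives $Z\le\rho+CA(\rho+B)$. So $\rho$ is large when $Z$ is large.

Keeping $\mu$ fixed during one slot, we get $\Delta Z\le X+AY$, where
\[
X=\log\avg e^{N^m-\rho+\Delta N^m},\qquad Y=\avg\Delta f^m .
\]
Each exponential moment of $|X|$ and of $|Y|$ is bounded. This follows from Jensen's inequality, since $\avg e^{N^m-\rho}=1$, $|\Delta N^m|\le C|\xi^m|$, $|\Delta f^m|\le C(1+|u^m|)|\xi^m|$ and $U\le C$.

Lemma \ref{lem:one} gives $\E[e^X]\le e^{-\gamma_1+C_1U}+Ce^{C_1B-\rho}$. So there is a threshold $Z_0$, depending on $A$ and $B$, such that for $Z\ge Z_0$, by \eqref{eq:UD} and Lemma \ref{lem:bulk},
\[
\log\E[e^X]+A\,\E[Y]\le-\tfrac34\gamma_1+C\mathcal D+C/A-A\mathcal D+CA/B .
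\]
Recall that $\mathcal D\ge0$. Choose $A$, and then $B\ge16$, so that
\begin{equation}\label{eq:neg}
\log\E[e^X]+A\,\E[Y]\le-\gamma_1/2\qquad\text{when }Z\ge Z_0 .
\end{equation}
Constants may now depend on $A$ and $B$.

By Jensen's inequality, \eqref{eq:neg} gives $\E[X+AY]\le-\gamma_1/2$. A second order expansion then gives $\theta\in(0,1)$ with
\begin{equation}\label{eq:slow}
\E[e^{\theta\Delta Z}]\le1-\gamma\qquad\text{when }Z\ge Z_0 .
\end{equation}

Suppose in addition that $Z\le2\log M$. By independence across servers, \eqref{eq:Ndom} and $\rho\le Z$,
\[
\operatorname{Var}(Y)\le\frac CM\avg e^{4N^m/B}\le\frac CM\,e^{4\rho/B}\le CM^{-1/2}.
\]
Apply $|e^a-1|\le|a|e^{|a|}$ to $a=A(Y-\E[Y])$, and use the Cauchy--Schwarz inequality. This gives
\[
\E[e^{X+AY}]\le e^{A\E[Y]}\Big(\E[e^X]+C\sqrt{\operatorname{Var}(Y)}\Big)\le e^{-\gamma_1/2}+CM^{-1/4}.
\]
This case arises only if $M\ge e^{Z_0/2}$. After increasing $Z_0$, we therefore have
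\begin{equation}\label{eq:fast}
\E[e^{\Delta Z}]\le1-\gamma\qquad\text{when }Z_0\le Z\le2\log M .
\end{equation}

The two terms in $\Psi$ cross at $Z=2\log M$. Bound $\Psi(Z(t+1))$ by the term that is smaller at $Z(t)$, and use \eqref{eq:fast} or \eqref{eq:slow} accordingly. If $Z(t)<Z_0$, use $\E[e^{\Delta Z}]\le C$ instead. We obtain
\[
\E[\Psi(Z(t+1))]\le(1-\gamma)\,\E[\Psi(Z(t))]+C .
\]
Since $Z(0)=0$, the proposition follows.
\end{IEEEproof}

\subsection{Upper Bound}\label{sub:ub}

Let $\overline P=\sum_k\beta_k\ip{c^k}{r^k}$ and $h=\overline P/(1-1/H)$. By the choice of $\mathbf r$ and $H$, we can make $h$ arbitrarily close to $\kappa(\mathbf c)$. We may also assume $A\overline P\ge1$.

We first bound the waste. We have $W=\mu\overline P+\avg\ip{c^m}{x^m}$. By \eqref{eq:fid} and \eqref{eq:foc}, the last term is at most $(Z-\rho+B)/A$. Hence
\[
\mu\ge W/\overline P-(Z-\rho)-B .
\]
Under Algorithm \ref{alg:sat}, all waste is unused service. So $I\le b$, and $I$ is determined before the arrivals. A server with unused service has $q_j^m\le q_0$ for some $j$, and so $N^m\ge(1-1/H)\mu-C$ by \eqref{eq:Nlow}. The fraction of such servers is at most $Ce^{\rho-(1-1/H)\mu}$. Since $Z\ge\rho$, this gives
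\[
I\le C\min\{1,e^{Z-W/h}\}.
\]
For $\lambda\in\{\theta,1\}$, it follows that $I\le Ce^{\lambda(Z-W/h)}$. So for any $W_0\ge0$,
\begin{equation}\label{eq:cross}
I\,(W-W_0)^+\le C\min\big\{e^{Z-W_0/h},\,e^{\theta(Z-W_0/h)}\big\}.
\end{equation}
Take $W_0=hL$ if $M\ge\epsilon^{-1/2}$, and $W_0=hL/\theta$ otherwise. In the first case, the minimum in \eqref{eq:cross} is $\epsilon\min\{e^Z,\epsilon^{\theta-1}e^{\theta Z}\}$. In the second case, it is at most $\epsilon e^{\theta Z}$. Both are at most $\epsilon\Psi(Z)$. By Proposition \ref{prop:ssc},
\[
\E[I(t)(W(t)-W_0)^+]\le C\epsilon\qquad\text{for all }t .
\]

Now let $V=((W-W_0-b)^+)^2$ and $Q=W-W_0-b+I-\epsilon b$. By \eqref{eq:work}, the next value of $W-W_0-b$ is $Q$ plus a centered variable with variance at most $\zeta/M$. The function $a\mapsto(a^+)^2$ is convex and has a $2$-Lipschitz derivative. So
\[
\E[\Delta V]\le(Q^+)^2-V+\zeta/M\le2(I-\epsilon b)Q^++\zeta/M .
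\]
Note that $W-W_0-2b\le Q\le W-W_0$. Taking expectations and summing over time gives
\begin{equation}\label{eq:ub}
\frac1T\sum_{t<T}\E[W(t)]\le\frac{\zeta}{2bM\epsilon}+W_0+C\qquad\text{for all }T .
\end{equation}

The lists of remaining job sizes form a countable Markov chain, and $W$ has finite sublevel sets. By \eqref{eq:ub}, the time averages of its distributions are tight. Any limit point is stationary and, by Fatou's lemma, obeys the same bound. By \eqref{eq:margin}, a nonempty server always serves some job, so the empty state can be reached from every state. Thus the chain is positive recurrent on the states reachable from the empty state.

If $M\ge\epsilon^{-1/2}$, then $W_0=hL$. Otherwise, $W_0=O(L)$ is negligible compared with $1/(M\epsilon)\ge\epsilon^{-1/2}$. Since $h$ is arbitrarily close to $\kappa(\mathbf c)$, the bound \eqref{eq:ub} matches the lower bound. This proves Proposition \ref{prop:main}.

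\section{Corner Points and Mean Delay}\label{sec:corner}

In this section, we assume only \eqref{eq:critical}. There may be any number of bottlenecks, and some prices may be zero. A single parameter $\mu$ can no longer track all the slowly moving directions of the system. In a large cluster, however, these directions hardly move during $O(1/\epsilon)$ slots. We therefore apply the greedy step to counters that are reset on this time scale.

Take $p^k=(1,\dots,1)$ and $r^k\in\mathcal R_k$. Let $\sigma_j^k>0$ be $\nu_j/\beta_k$ times the probability that the first cheapest sample of a type $j$ job is in class $k$. Let $T=\lceil T_0/\epsilon\rceil$, where $T_0$ is a constant chosen below.

\begin{algorithm}
\caption{Saturated MaxWeight with Counters}\label{alg:counter}
Server $m$ keeps counters $x^m\in\mathbb{R}^J$. It sets them to zero at the start of each frame of $T$ slots. The weight of type $j$ is $u^m_j=1-e^{-x^m_j/(Br^m_j)}$.
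\begin{enumerate}
\item \emph{Routing and scheduling:} Proceed as in Algorithm \ref{alg:sat}, with these weights.
\item \emph{Update:} Add $a^m-\overline s^m+\epsilon\sigma^m$ to $x^m$.
\end{enumerate}
\end{algorithm}

\begin{prop}\label{prop:corner}
Consider the system of Section \ref{sec:model}, without assuming CRP. Let $\epsilon\downarrow0$ with $M\epsilon/\log(1/\epsilon)\to\infty$. Then, for every positive $\mathbf w$,
\[
\inf_{\text{policies}}\E\big[\avg\ip{w^m}{q^m}\big]=(\kappa(\mathbf w)+o(1))\log\frac1\epsilon .
\]
For every $\delta>0$, Algorithm \ref{alg:counter} with suitable constants $\mathbf r$, $B$ and $T_0$ is asymptotically within a factor $1+\delta$ of this infimum.

If all type $j$ jobs have the same size $n_j$, then the minimum mean delay is
\[
\frac{\kappa(\mathbf w)+o(1)}{\sum_{j,n}\alpha_{jn}}\,\log\frac1\epsilon,\qquad\text{with }w_j^k=1/n_j .
\]
Every system of Section \ref{sec:model} can be put in this form by splitting types according to size.
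\end{prop}

\subsection{Lower Bound}

The lower bound on the cost follows from \eqref{eq:reserve}, which was proved without CRP. With one size per type, the number of type $j$ jobs at server $m$ is at least $q_j^m/n_j$. The lower bound on the delay then follows from Little's law.

To split types, treat each pair $(j,n)$ with $\alpha_{jn}>0$ as a type. Call $(s_{jn})$ feasible for class $k$ if $(\sum_ns_{jn})_j\in\mathcal S_k$. This only relabels the jobs. The new function $\Omega$ at $(u_{jn}^k)$ is at least the old one at $(\max_nu_{jn}^k)$, and it vanishes when $u_{jn}^k=c_j^k$. So \eqref{eq:critical} still holds.

\subsection{State Space Collapse}

Fix a large $H$ as in Lemma \ref{lem:one}. Consider one frame, and let $x^m(T)$ denote the counters just before the reset. Every slot is a greedy step with $z^m=\epsilon\sigma^m$. Let $t_*$ be the first $t\le T$ with $U(t)>\gamma_1/(2C_1)$, or infinity if there is none. Below, $C$ and $\gamma$ depend on neither $B$ nor $T_0$. The constant $C_B$ may depend on $B$, and $O(\cdot)$ may depend on both.

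\begin{lem}\label{lem:frame}
Let $B$ be sufficiently large. In the limit of Proposition \ref{prop:corner}, $\Prob(t_*\le T)=O(\epsilon^6)$. Moreover, for all $m$ and all $t\le T$,
\begin{equation}\label{eq:stopped}
\E\big[e^{N^m(t)}\mathbf 1\{t\le t_*\}\big]\le C_B .
\end{equation}
\end{lem}

\begin{IEEEproof}
On $\{t<t_*\}$, Lemma \ref{lem:one} bounds the conditional mean of $e^{N^m(t+1)}$ by $e^{-\gamma_1/2}e^{N^m(t)}+C_B$. This gives \eqref{eq:stopped} by induction.

Put $\Gamma=\avg e^{8N^m/B}$ and $G=\avg f^m/B$. For $t<t_*$,
\begin{equation}\label{eq:two}
\E[\Delta\Gamma]\le(C-\gamma\Gamma)/B,\qquad\E[\Delta G]\le-\mathcal D/B+C/B^2 .
\end{equation}
The second inequality is Lemma \ref{lem:bulk}. For the first, if $N^m\ge C_1B$, then $\E[e^{8\Delta N^m/B}]\le e^{-4\gamma_1/B}$ by Jensen's inequality. Otherwise, $e^{8N^m/B}\le C$, and its mean increment is at most $C/B$.

We now exclude two unlikely events. First, given the past, $\Delta\Gamma$ and $\Delta G$ are averages of $M$ independent variables. If $B\ge112$, the $m$th variable has fourteenth moment at most $Ce^{N^m}$, by \eqref{eq:Ndom} and Lemma \ref{lem:bulk}. For independent centered $X_m$, the Marcinkiewicz--Zygmund inequality gives $\E|\avg X_m|^{14}\le CM^{-7}\avg\E|X_m|^{14}$. Combine this with \eqref{eq:stopped}. Except with probability $O(TM^{-7})=O(\epsilon^6)$, both increments are within $B^{-2}$ of their conditional means for all $t<\min\{t_*,T\}$.

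Second, let $\widetilde{\mathbf u}\in\spn\mathcal K$. Since $\Omega'(\widetilde{\mathbf u})+\Omega'(-\widetilde{\mathbf u})=0$, the function $\ip{\widetilde u^k}{\cdot}$ is constant on $\mathcal F_k$, and $\widetilde u_j$ is the same at all cheapest samples of a job. So the increments of $\avg\ip{\widetilde u^m}{x^m}$ do not depend on the decisions. By the choice of $\sigma$, their mean is $-\Omega'(\widetilde{\mathbf u})=0$. At each $t\le T$, this average is thus a centered compound Poisson variable with rate $O(MT)$ and jumps $O(|\widetilde{\mathbf u}|/M)$. Apply the Chernoff bound to each vector in a basis of $\spn\mathcal K$. Except with probability $CTe^{-\gamma M/T}=O(\epsilon^6)$,
\begin{equation}\label{eq:conserved}
|\avg\ip{\widetilde u^m}{x^m(t)}|\le C|\widetilde{\mathbf u}|\qquad\text{for all }t\le T\text{ and }\widetilde{\mathbf u}\in\spn\mathcal K .
\end{equation}
Here we used $M\epsilon/L\to\infty$.

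Suppose that neither exceptional event occurs. Since $\Gamma(0)=1$, \eqref{eq:two} gives $\Gamma\le C$ up to time $\min\{t_*,T\}$. By \eqref{eq:Ndom}, $\avg(1+|u^m|+|x^m|/B)^4\le C$ on this interval. Take $\widetilde{\mathbf u}$ from Lemma \ref{lem:bulk}. It is bounded, because $\mathcal D\le CU\le C$. By convexity, $f^m\le\ip{u^m}{x^m}$. So \eqref{eq:conserved} and the Cauchy--Schwarz inequality give
\begin{align*}
G&\le\frac CB+\avg\frac{|u^m-\widetilde u^m|\,|x^m|}{B}\\
&\le\frac CB+\big(\avg|u^m-\widetilde u^m|\big)^{1/2}\Big(\avg\frac{|u^m-\widetilde u^m|\,|x^m|^2}{B^2}\Big)^{1/2}\le\frac CB+C\sqrt{\mathcal D}.
\end{align*}
Substituting in \eqref{eq:two}, we get $\Delta G\le-\gamma G^2/B+C/B^2$. Since $G(0)=0$, it follows that $G\le CB^{-1/2}$ up to and including time $\min\{t_*,T\}$.

Finally, $|1-e^{-a}|\le C(\omega(a)+\sqrt{\omega(a)})$ for all real $a$. So $U\le C(G+\sqrt G)\le CB^{-1/4}$ at time $\min\{t_*,T\}$. For large $B$, this is less than $\gamma_1/(2C_1)$, and hence $t_*>T$.
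\end{IEEEproof}

\subsection{Upper Bound}

Fix $m$ and $j$, drop these indices, and put $h=r_j^m/(1-1/H)$. For frame $i$, define
\[
R_i=|x(T)|+\max_{0\le t\le T}\big(-x(t)-h\log T\big)^+ .
\]
The counters do not depend on the actual queues, so the $R_i$ are i.i.d.

By \eqref{eq:Nlow}, $N\ge-x/h-CB$. So by \eqref{eq:stopped} and a union bound over $t$, the probability that $t_*>T$ and the maximum above exceeds $\lambda>0$ is at most $C_Be^{-\lambda/h}$. By \eqref{eq:Ndom} and \eqref{eq:stopped}, $\E[x(t)^2\mathbf 1\{t_*>T\}]\le C_B$. On the event $\{t_*\le T\}$, we use $\E[\max_tx(t)^4]=O(T^4)$ and the Cauchy--Schwarz inequality. This event contributes $O(T^2\epsilon^3)=o(1)$ to the second moments. So for small $\epsilon$,
\[
\E[R_i^2]\le C_B,\qquad\E[x(t)^2]\le C_B .
\]
These bounds do not depend on $T_0$. We can therefore choose $T_0$ so that $\epsilon\sigma T\ge\E[R_i]+2$.

Now consider the actual queue, started empty. Service goes unused only when $q\le q_0$. Looking back to the last slot in which this happened, we get
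\[
q(t)\le C+\max_{t'\le t}\sum_{t'\le t''<t}\big(a(t'')-\overline s(t'')\big).
\]
Within a frame, $a-\overline s=\Delta x-\epsilon\sigma$. Suppose that $t$ lies in frame $i$, and let $x$ be the counter at time $t$. Split the sum at the frame boundaries. Each complete frame $l$ contributes at most $R_l-\E[R_l]-2$. The term $h\log T$ arises only once, in the frame containing $t'$. If $n$ is the number of frames strictly between those of $t'$ and $t$, we obtain
\[
q(t)\le C+h\log T+|x|+R_i+\max_{n\ge0}\big(R_{i-1-n}-n\big)^++\max_{n\ge0}\sum_{l=1}^n\big(R_{i-l}-\E[R_i]-1\big).
\]
The first maximum has mean at most $\sum_{n\ge0}\E[(R_i-n)^+]\le C_B$. For the second, Kingman's bound \cite{kingman} states that the supremum of a random walk whose i.i.d.\ steps have mean $-1$ has expectation at most half the variance of a step. Since $\log T=L+O(1)$, we conclude that
\[
\sup_t\E[q_j^m(t)]\le\frac{r_j^m}{1-1/H}\,L+O(1).
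\]

Include the counters and the position within the frame in the state. The state space is still countable, and the distributions are tight. As in Section \ref{sub:ub}, there is a stationary regime obeying the same bound. Choosing $\mathbf r$ nearly optimal in \eqref{eq:kappa} and $H$ large proves the upper bound on the cost.

Jobs of each type are served oldest first, so at most $s_{max}$ of them are partly served at any server. With one size per type, there are thus at most $q_j^m/n_j+s_{max}$ jobs of type $j$ at server $m$. Little's law gives the upper bound on the delay. This proves Proposition \ref{prop:corner}.

\section{Power-of-Two-Choices Routing and Ordinary MaxWeight Scheduling}\label{sec:mw}

We now compare the optimum with the algorithm of \cite{msy14}, applied job by job. Each job joins the shorter of its two sampled queues of its own type, as seen at the start of the slot. Each server chooses a configuration $s$ that maximizes $\ip{q^m}s$.

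\begin{prop}\label{prop:mw}
For every integer $n\ge2$, there is a system with identical servers, one resource, two job types, $d=2$ and CRP that has the following property. As $\epsilon\downarrow0$ with $M\epsilon/\log(1/\epsilon)\to\infty$, the mean workload and the mean delay of the algorithm above are each at least $(n+1)/8-o(1)$ times the optimum.
\end{prop}

\begin{IEEEproof}
Let each server have $2n-1$ units of the resource. The two types need $1$ and $n$ units, and all jobs have size one. Let $\nu$ be the midpoint of the configurations $(2n-1,0)$ and $(n-1,1)$. Then $\Omega(u)\ge|nu_1-u_2|/2$, and CRP holds with $c=(1,n)$. These two configurations form $\mathcal F$.

For nonzero $y\in[0,1]^2$, we have $\psi(y)=2\sum_j\nu_j(1-e^{-y_j})>\ip y\nu\ge g(y)$. So $(1,1)\in\mathcal R$. By Proposition \ref{prop:corner}, the optimal workload is at most $(n+1+o(1))L$, and the optimal number of jobs per server is at most $(2+o(1))L$.

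Now consider MaxWeight, and put $\overline q=\avg q^m$. On average, the queue joined by a type $j$ job is no longer than $\overline q_j$. By convexity, $\avg\max_s\ip{q^m}s\ge\max_s\ip{\overline q}s$. Hence
\[
\E\big[\Delta\avg|q^m|^2\big]\le C-2\Omega(\overline q)-2\epsilon\ip\nu{\overline q}.
\]
By the Foster--Lyapunov criterion, the system has a steady state with finite mean, and $\E[\Omega(\overline q)]\le C$. Therefore $\E[\overline q_2]\ge n\E[\overline q_1]-C$.

For $y=(4,0)$, we have $g(y)=4(n-1)\ge3n-2>\psi(y)$. Lemma \ref{lem:lb} and Jensen's inequality give $\E[\overline q_1]\ge L/4-C$. So the mean workload is at least $(n^2+1)L/4-C$, and the mean number of jobs per server is at least $(n+1)L/4-C$. The result follows from $n^2+1\ge(n+1)^2/2$ and Little's law.
\end{IEEEproof}

In this example, every efficient configuration contains small jobs, so a reserve of them is unavoidable. MaxWeight maintains that reserve only by also holding $n$ times as many large jobs.

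\section{Conclusions}

We studied a preemptive cloud computing cluster with Poisson arrivals and known bounded job sizes, in which each job joins one of $d$ sampled servers. Under complete resource pooling, the optimal workload is asymptotically the pooled workload plus the cost of the best reserves, uniformly in the cluster size. When $M\gg\epsilon^{-1}\log(1/\epsilon)$, the reserve regions also determine the optimal mean delay, including at corner points. Both results allow non-identical servers. They show that optimality for a fixed number of servers does not carry over to large clusters, where the shape of the MaxWeight weights affects the leading constant.

Our algorithms use the limiting traffic mix to compute the prices and the reserves. We have not shown that the same constants can be reached without this knowledge. We have also not determined the optimum at corner points for smaller clusters.

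\end{document}
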